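# A short semilocal convergence proof for Newton-like methods under a corrected condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the semilocal convergence theorem of Argyros (2003) for Newton-like methods in Banach spaces, after correcting one index in its hypotheses. Some correction is unavoidable: we exhibit a real function that satisfies the printed convergence conditions and has no zero. Under the corrected conditions we obtain every conclusion, with the original majorizing sequence, error bounds and uniqueness balls. The same proof covers the printed conditions whenever the majorizing sequence is well defined and obeys its asserted upper bound. Uniqueness is derived from a derivative estimate for one fixed map, with no further analysis of the iterates.

*MSC:* 65J15; 47J25; 49M15

*Keywords:* Newton-like method; Banach space; Majorizing sequence; Semilocal convergence; Contraction

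## 1. Introduction

Let $X,Y$ be Banach spaces, and write $U(x,r)$ and $\bar U(x,r)$ for open and closed balls. We consider the equation

$$F(x)=0, \tag{1}$$

where $F$ is a Fréchet-differentiable map from $D=\bar U(x_0,R)\subseteq X$ to $Y$. Given approximations $A(x)\in L(X,Y)$ to $F'(x)$, the associated Newton-like method is

$$x_{n+1}=x_n-A(x_n)^{-1}F(x_n)\quad(n\ge0). \tag{2}$$

The study of such methods through scalar majorants goes back to Kantorovich (see [8]), Ortega [9] and Rheinboldt [10]. Chen and Yamamoto [6] treated (2) under generalized Lipschitz conditions. Argyros [1] allowed the two conditions of [6] to involve independent functions, and stated a semilocal theorem [1, Theorem 3] based on a result about majorizing sequences [1, Theorem 2]. Variants with a nondifferentiable term appear in [2,3,4]. Ferreira and Svaiter [7] and Argyros and Ren [5] gave simplified proofs of the Kantorovich theorem, which concerns the case $A=F'$ with $F'$ Lipschitz.

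Our aim is a short proof of [1, Theorem 3]. Its printed convergence conditions contain an index slip, and they do not imply that (1) is solvable (Example 1). We prove all the conclusions with that index corrected. We also prove them under the printed conditions, provided that the limit $t^*$ to which the theorem refers exists as described in [1, Theorem 2]. The application to Newton's method in [1] is unaffected (Remark 2).

The convergence part of our proof is the classical majorant induction [9,10], together with the geometric comparison of [1], which we reduce to one chain of inequalities. The normalization $A(x_0)=I$ is as in [7]. The main change is in the uniqueness part. In [1], as in [7], one estimates the distance from a second solution to every iterate. We bound instead the derivative of the single map $x\mapsto x-A(x_0)^{-1}F(x)$. Using this map for uniqueness is a classical idea [8]. The point here is that the convergence condition already bounds its Lipschitz constant. This also weakens the first uniqueness condition of [1].

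No result of [1] is used. We need only the Neumann series and the following mean value inequality: if $\varphi:[0,h]\to X$ is differentiable and $\|\varphi'\|\le g$ with $g$ nondecreasing, then $\|\varphi(h)-\varphi(0)\|\le\int_0^h g$. It follows by applying the usual inequality on the intervals of a partition and refining.

## 2. Semilocal convergence of Newton-like methods

Throughout we keep the standing assumptions of [1]. Thus $A(x_0)^{-1}\in L(Y,X)$, $\|A(x_0)^{-1}F(x_0)\|\le\eta$, and for $x,y\in D$,

$$\|A(x_0)^{-1}[A(x)-A(x_0)]\|\le w_0(\|x-x_0\|)+b, \tag{3}$$

$$\|A(x_0)^{-1}[F'(y)-A(x)]\|\le w(\|x-x_0\|+\|y-x\|)-w_1(\|x-x_0\|)+c. \tag{4}$$

Here $b,c\ge0$, the functions $w,w_0,w_1$ are nondecreasing and vanish at $0$, and $r\mapsto w(r+h)-w_1(r)$ is nondecreasing for each $h\ge0$. These properties are understood on intervals containing all the arguments that occur. Neither continuity nor strict monotonicity is assumed.

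Put

$$a(r)=1-b-w_0(r),\qquad k(r,h)=w(r+h)-w_1(r)+c,\qquad K(r,h)=\int_0^1k(r,\theta h)\,d\theta .$$

Then $a\le1$ is nonincreasing, while $k$ and $K$ are nonnegative and nondecreasing in each variable. The majorizing sequence of [1] is

$$t_0=0,\quad d_0=\eta,\qquad t_{n+1}=t_n+d_n,\qquad d_{n+1}=\frac{K(t_n,d_n)}{a(t_{n+1})}\,d_n. \tag{5}$$

We call it *well defined* if all the denominators are positive. It is then nondecreasing.

Fix $\delta\in[0,1]$ and set

$$q=\frac\delta2,\qquad s_n=\eta\sum_{0\le j<n}q^j,\qquad t^{**}=\lim_{n\to\infty}s_n=\frac{2\eta}{2-\delta},$$

with $q^0=1$. In this notation, conditions (14)–(16) of [1] read

$$K(0,\eta)\le qa(\eta),\qquad a(s_n)>0,\qquad K(s_n,q^n\eta)-qa(s_n)\le K(0,\eta)-qa(\eta)\quad(n\ge1). \tag{6}$$

They imply

$$a(s_n)>0,\qquad K(s_n,q^n\eta)\le q\,a(s_n)\quad(n\ge0). \tag{P}$$

However, the denominator in (5) is evaluated at the end of the step. The induction in [1] checks its inequality (21) with $w_0(t_{k+1})$ where $w_0(t_{k+2})$ is required. The correction is to replace $a(s_n)$ by $a(s_{n+1})$ in the last inequality of (6). The corrected conditions imply

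$$a(s_n)>0,\qquad K(s_n,q^n\eta)\le q\,a(s_{n+1})\quad(n\ge0), \tag{C}$$

and (C) implies (P).

We begin with the scalar sequence.

**Theorem 1.** *Under (C), the sequence (5) is well defined and converges to some $t^*\le t^{**}$. Moreover,*

$$0\le d_{n+1}\le qd_n\le q^{n+1}\eta\quad(n\ge0).$$

**Proof.** Suppose that $0\le d_j\le q^j\eta$ for $j\le n$, as is true for $n=0$. Then $t_n\le s_n$ and $t_{n+1}\le s_{n+1}$. Hence $a(t_{n+1})>0$ and

$$0\le K(t_n,d_n)\le K(s_n,q^n\eta)\le qa(s_{n+1})\le qa(t_{n+1}).$$

By (5), $0\le d_{n+1}\le qd_n$, which closes the induction. Thus $\{t_n\}$ is nondecreasing and bounded by $t^{**}$. □

The main result follows. Its conditions (8) and (9) are conditions (28) and (30) of [1].

**Theorem 2.** *In addition to the standing assumptions, suppose that (C) holds or, more generally, that (P) holds and (5) is well defined with limit $t^*\le t^{**}$. Suppose also that $t^*\le R$. Then:*

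(a) *The iterates (2) are well defined, lie in $\bar U(x_0,t^*)$, and converge to a solution $x^*$ of (1), with*

$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n,\qquad\|x^*-x_n\|\le t^*-t_n\quad(n\ge0). \tag{7}$$

(b) *There is no other solution in $\bar U(x_0,t^*)$ if $a(t^*)>0$, and in particular if*

$$K(t^*,t^*)<a(t^*). \tag{8}$$

(c) *There is no other solution in $U(x_0,R_0)$ if $t^*<R_0\le R$ and*

$$K(t^*,t^*+R_0)\le a(t^*). \tag{9}$$

**Proof.** Translate, and multiply $F$ and $A$ on the left by $A(x_0)^{-1}$, so that $x_0=0$ and $A(0)=I$. For $x,y\in D$ and $\|x\|\le r$, conditions (3) and (4) give

$$\|I-A(x)\|\le1-a(r),\qquad\|F'(y)-A(x)\|\le k(r,\|y-x\|). \tag{10}$$

(a) Suppose that $x_0,\dots,x_{n+1}$ are defined and $\|x_{j+1}-x_j\|\le d_j$ for $j\le n$, as is true for $n=0$. Then $\|x_j\|\le t_j\le R$ for $j\le n+1$. By (2), (10) and the mean value inequality,

$$\begin{aligned}\|F(x_{n+1})\|&=\|F(x_{n+1})-F(x_n)-A(x_n)(x_{n+1}-x_n)\|\\&\le K(t_n,d_n)d_n=a(t_{n+1})d_{n+1}.\end{aligned} \tag{11}$$

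By (10) and the Neumann series, $A(x_{n+1})$ has an inverse of norm at most $1/a(t_{n+1})$. So $\|x_{n+2}-x_{n+1}\|\le d_{n+1}$, which closes the induction. Since $\sum d_n=t^*$, the iterates converge and (7) holds. Letting $n\to\infty$ in (11) gives $F(x^*)=0$.

(b) The solutions of (1) are the fixed points of $G(x)=x-F(x)$. Adding the inequalities in (10) gives

$$\|G'(y)\|\le1-a(r)+k(r,\|y-x\|)\quad(x,y\in D,\ \|x\|\le r). \tag{12}$$

Let $r=\|z\|$, where $\|z\|<t^*$ or $z=0$. Then $r\le s_n$ for some $n$, so (P) yields $k(r,0)\le K(s_n,q^n\eta)\le qa(r)$. Taking $x=y=z$ in (12), we get

$$\|G'(z)\|\le1-(1-q)a(r)\le\lambda:=1-(1-q)a(t^*). \tag{13}$$

Hence $G$, being continuous, is $\lambda$-Lipschitz on $\bar U(0,t^*)$. If $a(t^*)>0$, then $\lambda<1$, and $G$ has at most one fixed point there.

(c) First we check that $\|G'(x^*)\|\le\lambda<1$. By (9), $a(t^*)\ge K(0,\eta)$. If $K(0,\eta)=0$, then $t^*=t_1$. In either case $a(t^*)>0$, so $\lambda<1$. If $t^*=0$, the derivative bound is (13). Otherwise, for $\|v\|\le t^*$, apply the Lipschitz bound to the points $(1-\varepsilon)x^*+\varepsilon v$ and $(1-\varepsilon)x^*$. Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives $\|G'(x^*)v\|\le\lambda\|v\|$.

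Now suppose that $x^*+hu\in U(0,R_0)$ is another fixed point, with $\|u\|=1$ and $0<h<M:=t^*+R_0$. By (12), the nondecreasing function

$$g(s)=1-a(t^*)+k(t^*,s)$$

bounds $\|G'(x^*+su)\|$ on $[0,h]$. Since $G$ fixes both ends of this segment, $h\le\int_0^hg$. For small $\varepsilon>0$ we also have $\|G(x^*+\varepsilon u)-G(x^*)\|<\varepsilon$. Hence $h<\varepsilon+(h-\varepsilon)g(h)$, that is, $g(h)>1$. Therefore

$$M\,[1-a(t^*)+K(t^*,M)]=\int_0^Mg\ge h+(M-h)g(h)>M,$$

contrary to (9). □

**Remark 1.** The uniqueness argument in [1] relies on a strict inequality, its (35), which is not justified for merely nondecreasing $w$. If $w$ is strictly increasing, both uniqueness assertions of [1] follow directly from (12):

- Under (8), take $x=y$ and $r=t^*$. Then $\|G'\|\le1-a(t^*)+K(t^*,t^*)<1$ on $\bar U(0,t^*)$.
- Under (9), a second fixed point at distance $h<M$ from $x^*$ would give $1\le1-a(t^*)+K(t^*,h)<1$.

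The remaining lines of (b) and (c) serve only to weaken (8) and to cover every nondecreasing $w$.

**Remark 2.** Condition (C) holds in the two cases for which [1] offers a finite test.

(i) For Newton's method take $b=c=0$, $w(r)=w_1(r)=\ell r$ and $w_0(r)=\ell_0r$, with $0\le\ell_0\le\ell$. Put $\Delta_n=K(s_n,q^n\eta)-qa(s_{n+1})$. Since $2q^2\le1-q$,

$$\Delta_0=\tfrac12[(\ell+\delta\ell_0)\eta-\delta],\qquad\Delta_{n+1}-\Delta_n=q^n\eta\left[\ell_0q^2-\tfrac12\ell(1-q)\right]\le0.$$

Assume $(\ell+\delta\ell_0)\eta\le\delta$. Then $\Delta_n\le0$ for all $n$. If $\ell\eta=0$, then $a(s_n)=1$. Otherwise $q>0$ and $qa(s_{n+1})\ge\ell q^n\eta/2>0$. So (C) holds. For $\delta=1$ we recover the criterion $(\ell+\ell_0)\eta\le1$ of [1].

(ii) Conditions (14), (69) and (70) of [1] give

$$K(0,\eta)\le qa(\eta),\qquad a(t^{**})>0,\qquad K(t^{**},q\eta)\le qa(t^{**}).$$

These imply (C) by monotonicity.

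We close by showing that the printed conditions (6) alone are not sufficient, even for Newton's method on the real line.

**Example 1.** Let $X=Y=\mathbf R$, $x_0=0$, $b=c=0$ and $\eta=\delta=1$. Let $R\ge2=t^{**}$ be arbitrary. Define

$$w(r)=w_1(r)=\max\left\{\frac r2,\frac{4r-1}6\right\},\qquad w_0(r)=\min\left\{w(r),\frac{r+1}3\right\},$$

$$F(x)=x-1-\int_0^{|x|}w_0(r)\,dr,\qquad A(x)=F'(x)=1-\operatorname{sgn}(x)\,w_0(|x|).$$

Then $F(0)=-1$, $F'(0)=1$, and (3) holds with equality. The slopes of $w_0$ on $(0,1)$, $(1,\frac32)$ and $(\frac32,\infty)$ are $\frac12$, $\frac23$ and $\frac13$. So $|F''(x)|\le w'(|x|)$ except at finitely many points. Since $w$ is convex, $w(r+h)-w(r)$ is nondecreasing in $r$, and

$$|F'(y)-F'(x)|\le\int_0^{|y-x|}w'(|x|+s)\,ds=w(|x|+|y-x|)-w(|x|),$$

which is (4).

Here $q=\frac12$ and $s_n=2-2^{1-n}$. Direct computation gives

$$K(0,1)=\tfrac14=qa(1),\qquad K(s_1,q)=\tfrac16<qa(s_1),\qquad K(s_n,q^n)=\frac{2^{-n}}3=qa(s_n)\quad(n\ge2).$$

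Thus all of (6) holds. However, $F$ is concave and $F'(2)=0$, so

$$\max_{\mathbf R}F=F(2)=1-\left(\tfrac14+\tfrac13+\tfrac{11}{24}\right)=-\tfrac1{24}.$$

Equation (1) therefore has no solution. Both $\{x_n\}$ and $\{t_n\}$ begin $0,\,1,\,\frac32,\,2$, and both then require a division by zero.
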